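\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}

\title{A Short Proof of Slow Convergence for Kalman Filters
that Learn by Word of Mouth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a chain of $m$ Kalman filters in which each filter hears its
predecessor's estimate in noise, and the last one supplies the common
prior. Krishnamurthy and Rojas showed that the public precision after $k$
rounds is asymptotic to an explicit multiple of $k^{1/(2^m-1)}$. We prove
this, with the exact constant, by multiplying one elementary inequality
along the chain and integrating the product. No compactness argument,
asymptotic expansion or averaging theorem is needed, and the proof bounds
the error at every time by an explicit constant. We also give a short proof
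of their result that discounting the prior restores the optimal learning
rate.
\end{abstract}

\section{Introduction and Problem Formulation}

In social learning, agents infer an unknown state from what other agents
do \cite{Cha04}. Such learning can undermine itself. An agent with an
accurate prior hardly reacts to fresh data, so an observer who sees the
reaction in noise learns very little. Vives \cite{Viv93,Viv97} found that,
in a Gaussian model, the precision (inverse variance) after $k$ rounds then
has order $k^{1/3}$ rather than $k$.

Krishnamurthy and Rojas \cite{KR24} extended this law to a chain of $m$
agents, obtaining the exponent $1/(2^m-1)$ and the limiting constant. They
first show that the precision obeys a recursion
$\rho_k=\rho_{k-1}+1/P(\rho_{k-1})$ with $P$ a polynomial. Following
\cite{Cha04}, they then normalize the sequence, bound it by a case
analysis, pass to subsequences, and match terms of an expansion in $1/k$.
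The model was later extended to evolving states \cite{DRK25}, and to trees
and vector states \cite{DR26}. The latter work bounds the equivalent noise
variance and the error covariance above and below up to constant factors.
This recovers the exponent, but not the limit.

Recursions of this type are classical; see \cite[Part~I, Problem~174]{PS72}.
The shortest route to the limit that we know from existing tools has four
steps: find the leading term of $P$ by induction, prove that
$\rho_k\to\infty$, deduce the limit of the increments of
$\rho_k^{1+\deg P}$, and apply Ces\`aro's theorem. Alternatively, once $P$
is known, one can compare $\rho_k$ with the inverse of an antiderivative of
$P$; Abi-Khuzam \cite{Abi22} does so for general recursions of this form,
with a bounded error.

Our proof of the limit has two steps, a product and an integral. The
reduction to equivalent measurements comes from \cite{Viv93,KR24}, and
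comparison with an integral is the standard idea just mentioned. What we
add is the use of the fact that \emph{every agent ends a round at least as
well informed as the last agent}. It yields bounds that have the exact
leading constant and hold on the whole interval $[\rho_{k-1},\rho_k]$, from
the first round on. No discretization error is left to estimate, and the
polynomial $P$ plays no part in the proof of the limit.

\subsection{Problem Formulation}

The model is that of \cite{KR24}. There are $m\geq2$ agents and a scalar
state $\theta\sim\mathcal N(\mu_0,1/\rho_0)$. In round $k\geq1$, all agents
start from the public prior $\mathcal N(\mu_{k-1},1/\rho_{k-1})$, and
Agent~$j$ updates it to a posterior with mean $\mu_k^{(j)}$ and precision
$\rho_k^{(j)}$. Agent~$1$ observes $\theta+e_k$, and Agent~$j+1$ observes
$\mu_k^{(j)}+w_k^{(j)}$. The variables $\theta$,
$e_k\sim\mathcal N(0,\lambda_e)$ and
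$w_k^{(j)}\sim\mathcal N(0,\lambda_w^{(j)})$ are mutually independent and
have positive variances. The last posterior becomes public:
$(\mu_k,\rho_k):=(\mu_k^{(m)},\rho_k^{(m)})$.

Suppose that the observation of Agent~$j$ is equivalent to a measurement
$z_k^{(j)}$ whose error $z_k^{(j)}-\theta$ is a fixed linear combination of
the noises of round $k$, with variance $v_k^{(j)}$. This is true for $j=1$,
with $v_k^{(1)}=\lambda_e$. Bayes' rule (see the Appendix) gives
\begin{equation}\label{eq:rho}
\rho_k^{(j)}=\rho_{k-1}+1/v_k^{(j)}
\end{equation}
and
$\mu_k^{(j)}=\mu_{k-1}+(z_k^{(j)}-\mu_{k-1})/(\rho_k^{(j)}v_k^{(j)})$.
Agent~$j+1$ knows this affine map. Applying its inverse to the received
message produces
$z_k^{(j+1)}=z_k^{(j)}+\rho_k^{(j)}v_k^{(j)}w_k^{(j)}$. So the supposition
passes to Agent~$j+1$, with
\begin{equation}\label{eq:v}
v_k^{(j+1)}=v_k^{(j)}+\lambda_w^{(j)}\bigl(\rho_k^{(j)}v_k^{(j)}\bigr)^2 .
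\end{equation}

Equations \eqref{eq:rho} and \eqref{eq:v} determine the sequence
$(\rho_k)$, and our task is to find its growth. Theorem~\ref{thm:main} below
is the main result of \cite{KR24}, supplemented by a finite-time bound.
Theorem~\ref{thm:scaled} treats their variant with a discounted prior.

\section{Analysis}

Throughout, $N:=2^m-2$, $n:=2^m-1$, and
\begin{align*}
A&:=\lambda_e^{2^{m-1}}\prod_{j=1}^{m-1}
   \bigl[\lambda_w^{(j)}\bigr]^{2^{m-1-j}},\\
c&:=\frac1{\lambda_e}
   +\max_{1\leq j<m}\bigl(\lambda_e\lambda_w^{(j)}\bigr)^{-1/2}.
\end{align*}
When the round $k$ is fixed, we write $v_j$ for $v_k^{(j)}$. We illustrate
the argument on two short chains before giving the general proof, which
does not depend on these examples.

\subsection*{Two agents}

Here \eqref{eq:v} reads
$v_2/A=(\rho_k^{(1)})^2+1/(\lambda_e\lambda_w^{(1)})$. Agent~$1$ is better
informed than Agent~$2$, and exceeds the prior precision by only
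$1/\lambda_e$. Thus $x\leq\rho_k^{(1)}\leq x+1/\lambda_e$ for every
$x\in[\rho_{k-1},\rho_k]$, and on this interval
\[
Ax^2\leq v_2\leq A(x+c)^2 .
\]
The interval has length $1/v_2$. Integrating over it shows that each round
adds at most $1$ to $A\rho_k^3/3$ and at least $1$ to $A(\rho_k+c)^3/3$.
This is the cube-root law of Vives.

\subsection*{Three agents}

There are now two relays, and
\[
\frac{v_3}{A}
=\Biggl(\frac{v_2}{\lambda_w^{(1)}v_1^2}\Biggr)^{2}
 \cdot\frac{v_3}{\lambda_w^{(2)}v_2^2}.
\]
For the same reason as before, both fractions on the right lie between
$x^2$ and $(x+c)^2$. Hence $Ax^6\leq v_3\leq A(x+c)^6$, and integration
produces the exponent $1/7$.

\subsection*{$m$ agents}

Each further relay contributes one more such fraction, which leads to the
following statement.

\begin{thm}\label{thm:main}
For every $m\geq2$ and $k\geq1$, the public precision satisfies
\begin{equation}\label{eq:bound}
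0\leq\Bigl(\rho_0^{\,n}+\frac{nk}{A}\Bigr)^{1/n}-\rho_k\leq c .
\end{equation}
In particular,
\begin{equation}\label{eq:limit}
\lim_{k\to\infty}\frac{\rho_k}{k^{1/(2^m-1)}}
=\Bigl(\frac{2^m-1}{A}\Bigr)^{1/(2^m-1)} .
\end{equation}
The recursion for $\rho_k$ has the form
\begin{equation}\label{eq:form}
\rho_k=\rho_{k-1}+\frac1{A\rho_{k-1}^N+f\bigl(\rho_{k-1}^{N-1}\bigr)},
\end{equation}
where $f\colon\mathbb R_+\to[\lambda_e,\infty)$ is strictly increasing, and
for each $y_0>0$ there is an $M>0$ with $f(y)\leq My$ for all $y\geq y_0$.
\end{thm}

\begin{remark}
Assertions \eqref{eq:limit} and \eqref{eq:form} make up
\cite[Theorem~1]{KR24}, with one necessary correction. The bounds
$\lambda_e\leq f(y)\leq My$ are stated there for all $y>0$, but no function
satisfies both when $y<\lambda_e/M$. The choice $y_0=\rho_0^{N-1}$ covers
every argument at which \eqref{eq:form} evaluates $f$.
\end{remark}

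\begin{proof}
\emph{Multiply along the chain.} Fix $k$ and $x\in[\rho_{k-1},\rho_k]$.
By \eqref{eq:v}, $\lambda_e=v_1\leq\dots\leq v_m$. So \eqref{eq:rho} gives
$\rho_k\leq\rho_k^{(j)}\leq\rho_{k-1}+1/\lambda_e$, and therefore
\begin{equation}\label{eq:order}
x\leq\rho_k^{(j)}\leq x+1/\lambda_e .
\end{equation}
By \eqref{eq:v}, \eqref{eq:order} and $a^2+b^2\leq(a+b)^2$ for $a,b\geq0$,
\[
\frac{v_{j+1}}{\lambda_w^{(j)}v_j^2}
=\bigl(\rho_k^{(j)}\bigr)^2+\frac1{\lambda_w^{(j)}v_j}
\in\bigl[x^2,(x+c)^2\bigr].
\]
Raise this to the power $2^{m-1-j}$ and multiply over $j=1,\dots,m-1$. The
left side telescopes to $v_m/A$, and the powers add up to $N/2$. Hence
\begin{equation}\label{eq:key}
Ax^N\leq v_k^{(m)}\leq A(x+c)^N .
\end{equation}

\emph{Integrate.} The interval $[\rho_{k-1},\rho_k]$ has length
$1/v_k^{(m)}$, so the middle term of \eqref{eq:key} has integral $1$ over
it. Adding the first $k$ rounds,
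\[
\int_{\rho_0}^{\rho_k}Ax^N\,dx\;\leq\;k\;\leq\;
\int_{\rho_0}^{\rho_k}A(x+c)^N\,dx .
\]
Thus $\rho_k^{\,n}\leq\rho_0^{\,n}+nk/A\leq(\rho_k+c)^n$, which is
\eqref{eq:bound}. Dividing \eqref{eq:bound} by $k^{1/n}$ gives
\eqref{eq:limit}.

\smallskip
It remains to read off \eqref{eq:form}. By \eqref{eq:rho} and \eqref{eq:v},
$v_{j+1}=v_j+\lambda_w^{(j)}(1+\rho_{k-1}v_j)^2$. So $v_m=P(\rho_{k-1})$
for a fixed polynomial $P$ with nonnegative coefficients,
$P(0)\geq\lambda_e$ and $P'(0)>0$. As $\rho_0>0$ is arbitrary,
\eqref{eq:key} with $k=1$ and $x=\rho_0$ shows that the leading term of $P$
is $Ax^N$. Define $f$ by $f(x^{N-1}):=P(x)-Ax^N$. Since $N\geq2$, the
constant and linear terms of $P$ survive, so $f\geq\lambda_e$ and $f$ is
strictly increasing. No power above $x^{N-1}$ survives, so $f(y)/y$ is
nonincreasing, and $M=f(y_0)/y_0$ works.
\end{proof}

The bound \eqref{eq:bound} also covers the transient. Its constant $c$
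involves only $\lambda_e$ and the smallest relay variance, whatever the
prior and the length of the chain. For example, $c=2$ for every $m$ when
all noise variances equal $1$.

\section{Restoring the optimal learning rate}

The remedy proposed in \cite{KR24} lets Agents $1,\dots,m-1$ use the
discounted prior precision $k^{-\delta}\rho_{k-1}$, where
$0\leq\delta\leq1$. For these agents, \eqref{eq:rho} becomes
\begin{equation}\label{eq:rho_scaled}
\rho_k^{(j)}=k^{-\delta}\rho_{k-1}+1/v_k^{(j)},\qquad j<m,
\end{equation}
while \eqref{eq:v} and the update of Agent~$m$ are unchanged. Hence
\begin{equation}\label{eq:form_scaled}
\rho_k=\rho_{k-1}+1/P(k^{-\delta}\rho_{k-1}),
\end{equation}
with the same polynomial $P(x)=Ax^N+f(x^{N-1})$.

\begin{thm}\label{thm:scaled}
Suppose that the prior is discounted as in \eqref{eq:rho_scaled}. If
$0\leq\delta<1$, then
\begin{equation}\label{eq:limit_scaled}
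\lim_{k\to\infty}\frac{\rho_k}{k^{(1+\delta N)/n}}
=\Bigl(\frac{n}{(1+\delta N)A}\Bigr)^{1/n}.
\end{equation}
If $\delta=1$, then $\rho_k=Ck+O(1)$, where $C$ is the unique positive
solution of $CP(C)=1$.
\end{thm}

\begin{proof}
Let $\delta<1$ and $x\in[\rho_{k-1},\rho_k]$. For $j<m$,
\[
k^{-\delta}x\leq k^{-\delta}\rho_{k-1}+1/v_m
\leq\rho_k^{(j)}\leq k^{-\delta}x+1/\lambda_e .
\]
This is \eqref{eq:order} with $k^{-\delta}x$ in place of $x$, so
\eqref{eq:key} holds with the same substitution. For $1\leq i\leq k$ and
$x\in[\rho_{i-1},\rho_i]$, we therefore have
\[
Ax^N\leq i^{\delta N}v_i^{(m)}\leq A(x+ck^\delta)^N .
\]
Integrating and summing over $i$ as before gives
\[
0\leq\Bigl(\rho_0^{\,n}+\frac nA\sum_{i=1}^k i^{\delta N}\Bigr)^{1/n}
-\rho_k\leq ck^\delta .
\]
The sum is asymptotic to $k^{1+\delta N}/(1+\delta N)$, and
$(1+\delta N)/n-\delta=(1-\delta)/n>0$. This proves
\eqref{eq:limit_scaled}.

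Now let $\delta=1$. The function $xP(x)$ increases strictly from $0$ to
$\infty$ on $[0,\infty)$, so $C$ exists and is unique. Put
$d_k:=\rho_k-C(k+1)$. By \eqref{eq:form_scaled},
\[
d_k-d_{k-1}=\frac1{P(C+d_{k-1}/k)}-\frac1{P(C)} .
\]
On $(0,\infty)$, $1/P$ is decreasing and takes values in
$(0,1/\lambda_e]$. So this increment has sign opposite to that of
$d_{k-1}$ (or both vanish), and size at most $1/\lambda_e$. Hence
$|d_k|\leq\max\{|d_{k-1}|,1/\lambda_e\}$, and $(d_k)$ is bounded.
\end{proof}

\begin{remark}
This recovers \cite[Theorem~2]{KR24}, up to misprints in that statement.
The exponents of $\lambda_w^{(i)}$ in its two limits should be those in
$A$, and its equation for $C$ should read $f(C^{N-1})=1/C-AC^N$, which is
$CP(C)=1$.
\end{remark}

\section*{Appendix: The Gaussian update}

We recall the standard calculation behind \eqref{eq:rho}. Let $\theta$ have
prior $\mathcal N(\mu,1/\rho)$, and let $z-\theta\sim\mathcal N(0,v)$ be
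independent of $\theta$ and of the data on which the prior is based. The
posterior density is proportional to $e^{-Q(\theta)/2}$, where
$Q(\theta)=\rho(\theta-\mu)^2+(z-\theta)^2/v$. Set
\[
\rho'=\rho+\frac1v,\qquad \mu'=\mu+\frac{z-\mu}{\rho'v}.
\]
Then $Q(\theta)-\rho'(\theta-\mu')^2$ does not depend on $\theta$, so the
posterior is $\mathcal N(\mu',1/\rho')$.

\end{document}
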